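# Lyapunov Exponents and the Cost of Advanced MCMC on Diffusion Pathspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with no Lamperti transform is usually made accessible to pathspace MCMC by sampling the Brownian motion that drives it. We study how the cost of the resulting algorithms grows with the length $\ell$ of the observation window, and show that it is governed by the positive zero $q$ of the moment Lyapunov function of the stochastic flow. For elliptic diffusions observed with error, the critical step-size of advanced Random-walk Metropolis (RWM) is $\ell^{-1/(q\wedge2)+o(1)}$. However they are tuned, RWM, the Langevin algorithm and Hybrid Monte-Carlo (with a divergence check) need at least $\ell^{2/(q\wedge2)-o(1)}$, $\ell^{2/q-o(1)}$ and $\ell^{1/q-o(1)}$ steps to mix. The RWM exponent is attained for Langevin diffusions. When the flow is chaotic, all three algorithms need exponential time. A scalar double-well model already violates the classical scaling laws, and one Ornstein–Uhlenbeck model exhibits every regime as the square root of its diffusion matrix is varied. Finally, a damped change of variables restores the step-size $\ell^{-1/2}$ for all the models considered.

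## 1. Introduction

Bayesian inference for a diffusion requires samples of its unobserved path. The advanced versions of Random-walk Metropolis (RWM), the Metropolis-adjusted Langevin algorithm (MALA) and Hybrid Monte-Carlo (HMC) developed in [7, 9, 10] provide them for targets of the form

$$\frac{d\Pi}{d\Pi_0}(x)\propto\exp\{-\Phi(x)\},\tag{1.1}$$

with $\Pi_0$ Gaussian. These algorithms are defined directly on pathspace, so the parameter that measures the size of the problem is the length $\ell$ of the path and not the mesh.

Beskos, Kalogeropoulos and Pazos [7, Section 4] examined this dependence for an Ornstein–Uhlenbeck (OU) bridge. From the step-sizes that keep the acceptance probability positive, they inferred costs $\ell^2$, $\ell^2$ and $\ell$ for RWM, MALA and HMC. In [7, Section 7] they turned to diffusions with no Lamperti transform, taking $x$ to be the driving Brownian motion as in [13, 19]. This *driving-noise parametrisation* is what makes the methods general, but to our knowledge its cost in $\ell$ has not been determined. The noise has independent increments and the data arrive at a constant rate, so one might expect the orders $\ell$, $\ell^{1/3}$ and $\ell^{1/4}$ known for product targets [8, 28].

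We show that this expectation is false in general. Let $J_u$ be the derivative of the diffusion at time $u$ with respect to its initial value, and let $q$ be the order at which the moments of $J_u$ change from decay to growth. We prove the following lower bounds, up to factors $\ell^{o(1)}$, on the number of steps needed to mix from a warm start. They hold for all tunings, including those chosen after seeing the data.

| | $q\ge2$ | $0<q<2$ | chaotic flow |
|---|---|---|---|
| RWM | $\ell$ | $\ell^{2/q}$ | $e^{c\ell}$ |
| MALA | $\ell^{2/q}$ | $\ell^{2/q}$ | $e^{c\ell}$ |
| HMC | $\ell^{1/q}$ | $\ell^{1/q}$ | $e^{c\ell}$ |

The intuition is that a path of length $\ell$ contains about $\ell t^{-q}$ short episodes in which the flow magnifies perturbations by a factor $t$. In such an episode the data constrain the noise at scale $1/t$. The posterior therefore has structure at scale $\ell^{-1/q}$, which any coarser Gaussian proposal destroys, whatever its mean.

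In the step-size sense of [7], the exponents are sharp for RWM for all $q>0$, and for MALA when $q\le2$. For Langevin diffusions we also prove the matching upper bound on the mixing time of RWM. We do not prove a matching bound for HMC, and our lower bound for HMC assumes that divergent trajectories are rejected.

The index $q$ belongs to the parametrisation and not to the statistical model. Our last result uses this freedom to remove the anomalous step-sizes, including the exponentially small ones.

### 1.1. Related Work

Mesh-free convergence for a fixed $\Phi$ is studied in [12, 21, 24]. The explicit bounds of [3, 11] use global smoothness constants, which here can be exponentially large in $\ell$ even when $q>0$. Non-classical step-sizes are known for product targets with discontinuous or rough densities [26, 31]. In our setting all coefficients are smooth. That chaos produces very irregular likelihoods is well known empirically [27, 32].

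Moment Lyapunov exponents and the associated power laws go back to [4, 23]. Baxendale and Stroock [5] related them to the motion of two nearby points, and Section 3 builds on that idea. The dependence of synchronisation on the realisation of the noise is discussed in [17]. What is new here is the link between these quantities and the complexity of MCMC.

Section 2 describes the setting, and Section 3 quantifies the sensitivity of the path to the noise. Sections 4 and 5 treat step-sizes and mixing times. Section 6 introduces the damped parametrisation, Section 7 gives examples, and Section 8 lists open questions. Three proofs are deferred to the Appendix.

## 2. Driving Noise and Stochastic Flows

### 2.1. The Model

Let $B$ be an $m$-dimensional Brownian motion. We consider the diffusion in $\mathbb R^d$ and the observations

$$dV_u=\mu(V_u)\,du+\sigma(V_u)\,dB_u,\quad V_0=v_0;\qquad Y_i=V_i+\tau\varepsilon_i,\quad 1\le i\le\ell,\tag{2.1}$$

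where $\tau>0$ and the $\varepsilon_i$ are independent $N(0,I_d)$ variables. Write $V^v$ for the solution started at $v$, $J_u=J^v_u=\partial V_u^v/\partial v$, and $J_{u,u'}=J_{u'}J_u^{-1}$. Positive constants $c,C$ may change from line to line, and never depend on $\ell$, the data or the tuning.

**Assumption 2.1.**

(i) *The coefficients are smooth, their derivatives of every positive order are bounded, $\sigma$ is bounded, and $\sigma\sigma^\top\ge cI_d$.*

(ii) *$\langle v,\mu(v)\rangle\le C-c|v|^2$.*

(iii) *There is a ball $\mathcal K$ such that, for all $T>0$ and $t\ge1$, the probability $\mathrm P[\sup_{u\le T}\|J_u^v\|>t]$ has the same supremum over $v\in\mathcal K$ as over $v\in\mathbb R^d$.*

This assumption is in force throughout. Part (iii) says that the strongest expansion does not occur at infinity. By the strong Markov property, it holds if outside some ball $\sigma$ is constant and the symmetric part of $\nabla\mu$ is nonpositive.

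Fix a Borel version of the map taking $v$ and $B|_{[0,1]}$ to $V_1^v$. Iterating it over unit increments defines $V_i(x)$ for *every* continuous path $x$. The posterior $\Pi$ of the driving noise is then (1.1), with $\Pi_0$ Wiener measure and

$$\Phi(x)=\frac1{2\tau^2}\sum_{i=1}^\ell|y_i-V_i(x)|^2 .$$

The data are generated by (2.1), and $\mathrm P,\mathrm E$ include the average over them. Thus, if $x\sim\Pi$ given $y$, the pair $(x,y)$ has the law of $(B,Y)$. Suppose that $x'$ is constructed from $x$ and independent randomness, without using the data. Then, given $(x,x')$,

$$\Phi(x')-\Phi(x)\sim N(\mathcal D^2/2,\ \mathcal D^2),\qquad \mathcal D^2=\mathcal D(x,x')^2=\tau^{-2}\sum_{i=1}^\ell|V_i(x')-V_i(x)|^2.\tag{2.2}$$

### 2.2. Moment Lyapunov Exponents

Let $W$ be an independent copy of $B$, and let $\rho,s\ge0$ satisfy $\rho^2+s^2=1$. Write $\|\cdot\|_a$ for the $L^a$ norm. We use the following standard consequences of Itô's formula and the Burkholder and Gronwall inequalities (see [25, Chapter 4]). For fixed $T$ and $a\ge1$, uniformly in $v\ne v'$ and $u\le T$,

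$$\begin{gathered}
\mathrm E\sup_{u\le T}\|J_u^{\pm1}\|^a\le C,\qquad \mathrm E|V_u^{v'}-V_u^v|^{\pm a}\le C|v'-v|^{\pm a},\\
\|V_u^{v'}-V_u^v-J_u^v(v'-v)\|_a\le C|v'-v|^2,\qquad \|V_u^v(\rho B+sW)-V_u^v(B)\|_a\le Cs .
\end{gathered}\tag{2.3}$$

The *moment Lyapunov function* and the *stability index* are

$$\Lambda(p)=\lim_{n\to\infty}\frac1n\log\sup_v\mathrm E\|J_n^v\|^p,\qquad q=\sup\{p>0:\Lambda(p)<0\}\in[0,\infty],$$

with $\sup\emptyset=0$. By subadditivity the limit exists and equals the infimum over $n$. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$. So if $q>0$, then $\Lambda<0$ on $(0,q)$ and $\Lambda>0$ on $(q,\infty)$.

Jensen's inequality and an expansion at $p=0$ show that $q>0$ exactly when $\sup_v\mathrm E\log\|J_T^v\|<0$ for some integer $T$. This is a uniform version of a negative top Lyapunov exponent. We call the flow *chaotic* if, for some integer $T$,

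$$\inf_{v,\ |e|=1}\mathrm E\log|J_T^ve|>0.\tag{2.4}$$

### 2.3. The Samplers

Write $|k|_0^2=\int|\dot k|^2du$ for the Cameron–Martin norm. Let $D\Phi$ be the Malliavin gradient of $\Phi$, denoted by $\mathcal C\,\delta\Phi$ in [7]. It lies almost surely in the Cameron–Martin space. For a step-size $h\in(0,2]$ put

$$h^*=2\arctan(h/2),\qquad\rho=\cos h^*,\qquad s=\sin h^*\in[h/2,h].$$

Each iteration draws a fresh $W\sim\Pi_0$. RWM and MALA apply the Metropolis–Hastings rule to the respective proposals

$$x'=\rho x+sW,\qquad x'=\rho x+s\big(W-\tfrac h2D\Phi(x)\big).$$

HMC makes $I$ leapfrog steps from $(x,W)$. A step subtracts $\frac h2D\Phi$ from the velocity, rotates position and velocity through the angle $h^*$, and subtracts $\frac h2D\Phi$ again. The endpoint is accepted with probability $1\wedge e^{-\Delta H}$, where $\Delta H$ is the change of energy defined in [7, Section 3]. The case $I=1$ is MALA.

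For HMC we add a divergence check, as is customary (compare [22]): the proposal is rejected if some single step changes the energy by more than $H_{\max}$ in absolute value. Here $H_{\max}$ is an arbitrary fixed constant. The three chains are $\Pi$-reversible [7, 18], and the check preserves this because it is invariant under reversal of the trajectory.

Let $P$ be the transition kernel and $\bar a$ its stationary acceptance rate given the data. We set

$$t_{\rm mix}=\min\big\{n:\ \|\nu P^n-\Pi\|_{TV}\le\tfrac14\ \text{ for all probability measures }\nu\le4\Pi\big\}.$$

The *cost* is $I\,t_{\rm mix}$, with $I=1$ for RWM and MALA. A quantity is called *negligible* if it decays faster than every power of the relevant parameter.

## 3. Sensitivity of the Path to the Noise

Small perturbations remain small in moments of order below $q$.

**Proposition 3.1.** *Let $0<p<q$. There is $r_0\in(0,1]$ with the following property. If $\Delta_n=V_n^{v'}(\rho B+sW)-V_n^v(B)$ and $\zeta=\min\{n:|\Delta_n|>r_0\}$, then for all $n$,*

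$$\mathrm E\big[|\Delta_n|^p;\ \zeta\ge n\big]\le C\big(|v'-v|^p+s^p\big).$$

*Proof.* Choose an integer $T$ with $3^p\sup_v\mathrm E\|J_T^v\|^p\le1/4$. By (2.3),

$$\mathrm E|\Delta_T|^p\le\tfrac14|\Delta_0|^p+C|\Delta_0|^{2p}+Cs^p\le\tfrac12|\Delta_0|^p+Cs^p$$

when $|\Delta_0|\le r_0$ and $r_0$ is small. So $b_j=\mathrm E[|\Delta_{jT}|^p;\zeta>jT]$ satisfies $b_{j+1}\le b_j/2+Cs^p$. For $jT<n\le(j+1)T$, (2.3) bounds the required expectation by $C(b_j+s^p)$. ∎

The next two results go in the opposite direction. For a unit vector $e\in\mathbb R^m$ and $|\eta|\le r\le1$, define the shift

$$k_{\eta,r,e}(u)=\eta\,\min(u/r^2,1)\,e,\qquad|k_{\eta,r,e}|_0=|\eta|/r .$$

**Proposition 3.2.** *Let $0<q<\infty$ and $0<\epsilon<1/4$, and let $\mathcal B$ be a ball. For $\eta>0$ put $r=\eta^\epsilon$ and $L=\lceil\log^2\eta\rceil$. If $\eta$ is small enough, then for every $v\in\mathcal B$ there is a coordinate vector $e$ such that $k=k_{\eta,r,e}$ satisfies*

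$$\mathrm P\Big[\max_{n\le L}|V_n^v(B+k)-V_n^v(B)|\ge r\Big]\ge\eta^q .$$

*Proof.* See the Appendix. ∎

**Proposition 3.3.** *Suppose that the flow is chaotic. There are $c>0$ and a unit vector $e$ such that, for $r=e^{-c\ell}$ and $r^3\le|\eta|\le r^2$,*

$$\mathrm E\exp\{-\mathcal D(B,B+k_{\eta,r,e})^2/8\}\le Cr^2 .$$

*Proof.* See the Appendix. ∎

The following result combines estimates on successive time blocks. In it, $(\mathcal F_u)$ is any filtration for which the noise driving $V$ is a Brownian motion.

**Proposition 3.4.** *There are an integer $L_0$ and a ball $\mathcal B$ with the following property. Let $L\ge L_0$ and $0<\beta<1$, and let $Z_j\ge0$ be $\mathcal F_{jL}$-measurable with*

$$\mathrm E[Z_j\mid\mathcal F_{(j-1)L}]\le1-\beta\,\mathbb I[V_{(j-1)L}\in\mathcal B].$$

*Then $\mathrm P[Z_1\cdots Z_n\ge e^{-\beta n/4}]\le Ce^{-\beta n/4}$.*

*Proof.* Put $w(v)=1+|v|^2$. Assumption 2.1 gives $\mathrm Ew(V_L^v)\le e^{-cL}w(v)+C_0$, which is at most $C_1w(v)$ for $C_1=C_0+1$. Choose $L_0$ and $\mathcal B$ so that it is at most $w(v)/(4C_1)$ for $v\notin\mathcal B$.

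Let $N$ count the $j<n$ with $V_{jL}\in\mathcal B$. Then $\mathrm E[(4C_1)^{n-N}C_1^{-N}w(V_{nL})]\le w(v_0)$, so $\mathrm P[N\le n/2]\le w(v_0)2^{-n}$. Also $\mathrm E[Z_1\cdots Z_n(1-\beta)^{-N}]\le1$. Apply Markov's inequality on $\{N>n/2\}$. ∎

## 4. Step-Sizes for RWM, MALA and HMC

### 4.1. The Fine Structure of the Posterior

We first show that the posterior is almost singular to every measure that has been smoothed above the critical scale.

**Theorem 4.1.** *If $0<q<\infty$ and $\epsilon_0>0$, put $s_\ell=\ell^{-1/q+\epsilon_0}$ and $\gamma_\ell=\exp(-\ell^c)$. If the flow is chaotic, put $s_\ell=\gamma_\ell=e^{-c\ell}$. For a suitable $c>0$ and all large $\ell$, there are Borel sets of paths $A_y$ such that*

$$\mathrm E\,\Pi(A_Y^c)\le\gamma_\ell\qquad\text{and}\qquad\mathrm P[z+sW\in A_y]\le\gamma_\ell$$

*for all data $y$, all paths $z$ and all $s\ge s_\ell$.*

*Proof.* Suppose first that $0<q<\infty$. Put $\eta=\ell^{-1/(q+3\epsilon)}$, with $\epsilon$ so small that $\eta^{1-3\epsilon}\le s_\ell$. Take $\mathcal B$ from Proposition 3.4 and $r,L$ from Proposition 3.2, and set $\delta=r/(4\tau)$.

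*A test on one block.* For $v\in\mathcal B$, let $k$ be the shift of Proposition 3.2, using the first coordinate vector that works. Let $\mathsf P$ be the joint law of the noise $\xi$ on $[0,L]$ and the $L$ observations $y$, for the diffusion started at $v$. Let $\mathsf P'$ be the law of $(\xi-k,y)$. With $\Phi$ referring to this block, the Cameron–Martin formula gives

$$\log\frac{d\mathsf P}{d\mathsf P'}=\int\dot k\cdot d\xi+\tfrac12|k|_0^2+\big[\Phi(\xi+k)-\Phi(\xi)\big].$$

The right side is an everywhere defined Borel function of $(v,\xi,y)$. Let $S$ be the set on which it is at least $2\delta$.

On the event of Proposition 3.2 we have $\mathcal D\ge4\delta$, so by (2.2) the bracket exceeds $4\delta$ with conditional probability at least $1/7$. The integral has standard deviation $\eta^{1-\epsilon}$, so it is below $-2\delta$ with negligible probability. Hence

$$\mathsf P(S)\ge\eta^q/8,\qquad\mathsf P'(S)\le\mathsf P(S)/(1+2\delta).$$

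Define

$$\psi_v(\xi,y)=\mathbb I_S(\xi,y)-(1+\delta)\,\mathbb I_S(\xi-k,y),$$

and put $\psi_v=0$ for $v\notin\mathcal B$. For $v\in\mathcal B$ we have $\mathsf E\psi_v\ge\delta\mathsf P(S)/3$ and $\mathsf E\psi_v^2\le5\mathsf P(S)$. Let $\lambda=\delta/60$. Since $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$,

$$\mathsf E(1+\lambda\psi_v)^{-1}\le1-\delta^2\mathsf P(S)/360\le1-\beta,\qquad\beta=c\,\eta^{q+2\epsilon}.\tag{4.1}$$

Now fix $y$ and $z$, and let $\nu,\nu'$ be the laws of $z+sW$ and $z+sW-k$ on the block. Under $\nu$, the variable $\log(d\nu/d\nu')$ is $N(\theta^2/2,\theta^2)$ with $\theta=|k|_0/s\le\eta^{2\epsilon}$. As $\delta$ is of order $\eta^\epsilon$,

$$\int\psi_v(\xi,y)\,\nu(d\xi)\le\nu\big[d\nu/d\nu'>1+\delta\big]\le1/\ell.\tag{4.2}$$

(This is the estimate behind the Gaussian mechanism in differential privacy [14].)

*Combining the blocks.* Take $n=\lfloor\ell/L\rfloor$ consecutive blocks. Let $\xi_j$ be the increments of $x$ on block $j$, $y^{(j)}$ the data of that block, and $v_j=V_{(j-1)L}(x)$. Set

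$$\mathcal T(x,y)=\prod_{j=1}^n\big(1+\lambda\psi_{v_j}(\xi_j,y^{(j)})\big),\qquad A_y=\{x:\mathcal T(x,y)>e^{\beta n/4}\}.$$

By (4.1) and Proposition 3.4, $\mathrm E\Pi(A_Y^c)\le Ce^{-\beta n/4}$.

For fixed $y,z$, the blocks of $z+sW$ are independent, and $v_j$ depends only on the earlier ones. So (4.2) gives $\mathrm E\,\mathcal T(z+sW,y)\le(1+1/\ell)^n\le3$, and $\mathrm P[z+sW\in A_y]\le3e^{-\beta n/4}$. Finally, $\beta n\ge c\eta^{-\epsilon}/L$ exceeds a positive power of $\ell$.

*The chaotic case.* Take $r,e$ from Proposition 3.3, and put $k=k_{r^3,r,e}$ and $N=\lfloor1/r\rfloor$. Define

$$A_y=\{x:\ \Phi(x)<\Phi(x+jk)\ \text{ for all integers }1\le|j|\le N\}.$$

A $N(\mathcal D^2/2,\mathcal D^2)$ variable is nonpositive with probability at most $e^{-\mathcal D^2/8}$. By (2.2), Proposition 3.3 and a union bound, $\mathrm E\Pi(A_Y^c)\le Cr$.

The sets $A_y-jk$, $0\le j\le N$, are disjoint. If $\nu$ is the law of $z+sW$, one of them therefore has $\nu$-measure at most $r$. For that $j$ and for $s\ge r\ge|jk|_0$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

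$$\nu(A_y)\le\nu(A_y-jk)^{1/2}\exp\{|jk|_0^2/(2s^2)\}\le2\sqrt r.\qquad∎$$

### 4.2. Acceptance Rates

**Theorem 4.2.** *Let $\epsilon>0$. For a suitable $c>0$, the following hold as $\ell\to\infty$.*

(i) *If $q>0$ and $h=h_\ell\le\ell^{-1/(q\wedge2)-\epsilon}$, then $\mathrm E\bar a\to1$ for RWM and MALA.*

(ii) *If $q>0$, then $\mathrm E\sup\bar a\le\exp(-\ell^c)$. For RWM the supremum is over $h\ge\ell^{-1/(q\wedge2)+\epsilon}$. For MALA and HMC, with $q<\infty$, it is over $h\ge\ell^{-1/q+\epsilon}$ and all $I$.*

(iii) *If the flow is chaotic, then $\mathrm E\sup\bar a\le e^{-c\ell}$ for all three algorithms, the supremum being over $h\ge e^{-c\ell}$ and all $I$.*

*Proof.* (i) Choose $p<q\wedge2$ with $\ell h^p\to0$, and apply Proposition 3.1 with $v=v'=v_0$. Considering the cases $\zeta\le\ell$ and $\zeta>\ell$ separately gives

$$1\wedge\mathcal D\le C\Big(\sum_{n\le\ell}|\Delta_n|^p\,\mathbb I[\zeta\ge n]\Big)^{1/2}.$$

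By (2.2), RWM satisfies $1-\mathrm E\bar a\le C\,\mathrm E[1\wedge\mathcal D]\le C(\ell h^p)^{1/2}$.

For a Metropolis–Hastings chain, $1-\bar a$ is the total variation distance between the stationary laws of $(x,x')$ and $(x',x)$. The RWM and MALA proposals from $x$ differ by at most $1\wedge h|D\Phi(x)|_0$ in total variation. So it suffices to prove $\mathrm E|D\Phi|_0^p\le C\ell$.

The time derivative of $D\Phi$ is $-\tau^{-1}\sum_{i\ge u}\sigma(V_u)^\top J_{u,i}^\top\varepsilon_i$. On $(n-1,n]$ it is bounded by

$$G_n=C\sup_{n-1\le u\le n}\|J_{u,n}\|\ \sum_{i\ge n}\|J_{n,i}\|\,|\varepsilon_i|.$$

Since $\Lambda(p)<0$, the Markov property gives $\mathrm EG_n^p\le C$. Since $p\le2$, we have $|D\Phi|_0^p\le\sum_nG_n^p$.

(ii), (iii) The RWM and MALA proposals have the form $z+sW$, with $z$ independent of $W$. By invariance, the probability of an accepted move into $A_y^c$ is at most $\Pi(A_y^c)$. Thus

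$$\bar a\le\gamma_\ell+\Pi(A_y^c)\qquad\text{for all }h\ge2s_\ell.\tag{4.3}$$

An accepted HMC trajectory must pass the check at its first step, so $\bar a_{\rm HMC}\le e^{H_{\max}}\bar a_{\rm MALA}$. Theorem 4.1 now gives all the claims except the one for RWM with $q\ge2$.

For that case, let $f=(d\Pi/d\Pi_0)^{1/2}$ and $Q_\rho f(x)=\mathrm Ef(\rho x+sW)$. A minimum is at most a geometric mean, so $\bar a\le\langle f,Q_\rho f\rangle_{\Pi_0}$. The operator $Q_\rho$ acts as $\rho^j$ on the $j$th Wiener chaos, so this bound decreases with $h$. It is therefore enough to take $h=\ell^{-1/2+\epsilon}$. The average of the bound over the data is $\mathrm E\exp\{-\mathcal D(B,\rho B+sW)^2/8\}$.

Let $V'=V(\rho B+sW)$, and let $g(v)$ be the arctangent of the first coordinate of $v$. Then

$$Z_j:=\exp\{-|V'_{jL_0}-V_{jL_0}|^2/(8\tau^2)\}\le1-c\,|g(V'_{jL_0})-g(V_{jL_0})|^2 .$$

Condition on $\mathcal F_{(j-1)L_0}$. The mean of the last square is at least the mean of the variance of $g(V'_{jL_0})$ given $B$. By the chaos expansion, this is at least $s^2\,\mathrm{Var}\,g(V'_{jL_0})$. By ellipticity and continuity, that variance is bounded below when $V'_{(j-1)L_0}\in\mathcal B$. Proposition 3.4, applied to $V'$, gives $\mathrm Ee^{-\mathcal D^2/8}\le\mathrm E\prod_jZ_j\le Ce^{-c\ell h^2}$. ∎

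**Remark 4.1.** The bound (4.3) does not use the form of the proposal mean, so truncated gradients and higher-order corrections do not improve it. In the chaotic case the shift alters only increments on $[0,1]$. The bound then also applies to a block update that perturbs these increments alone.

## 5. Mixing Times

### 5.1. Lower Bounds

**Theorem 5.1.** *Let $\epsilon>0$. With probability tending to one over the data, the following hold simultaneously for all $h\in(0,2]$ and $I\ge1$. If $q>0$, the costs of RWM, MALA and HMC are at least, respectively,*

$$\ell^{2/(q\wedge2)-\epsilon},\qquad\ell^{2/q-\epsilon},\qquad\ell^{1/q-\epsilon}.$$

*If the flow is chaotic, all three costs are at least $e^{c\ell}$.*

*Proof.* Fix the data. We first show that

$$1\le64\,t_{\rm mix}\,\bar a\,\min(4,I^2h^2).\tag{5.1}$$

Let $f_j(x)$ be the integral of the $j$th Haar function against $dx$. These linear functionals generate the Borel sets and are independent $N(0,1)$ variables under $\Pi_0$. For integrable $G$ and bounded continuous $g$,

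$$\mathrm E_{\Pi_0\otimes\Pi_0}\big[G\,g(f_j(x),f_j(W))\big]\longrightarrow\mathrm E_{\Pi_0\otimes\Pi_0}[G]\ \mathrm Eg(Z,Z'),\tag{5.2}$$

where $Z,Z'$ are independent standard normal variables. This follows by approximating $G$ with functions of finitely many coordinates.

Each proposal has the form $\cos(Ih^*)x+\sin(Ih^*)W+R$. Here $R$ is a finite combination of gradients, so it lies in the Cameron–Martin space and $f_j(R)\to0$. Let $F_j$ be $f_j$ truncated to $[-1,1]$, and let $(x^{(n)})$ be the stationary chain. Apply (5.2) with $G$ equal to $d\Pi/d\Pi_0$ times the acceptance probability. This gives

$$\limsup_j\mathrm E\big[(F_j(x^{(1)})-F_j(x^{(0)}))^2\mid y\big]\le2\bar a\,(1-\cos Ih^*)\le\bar a\min(4,I^2h^2).$$

By reversibility and the inequality $1-t^n\le n(1-t)$ on $[-1,1]$, the mean squared displacement over $n$ iterations is at most $n$ times that over one.

By (5.2), $\Pi[f_j>1/2]>0.3$ for large $j$, and $\Pi[f_j<0]\to1/2$. In particular, $\Pi(\,\cdot\mid f_j>1/2)\le4\Pi$. The mean squared displacement over $t_{\rm mix}$ iterations is therefore at least $\frac14\cdot0.3\cdot(\frac14-o(1))>\frac1{64}$. This proves (5.1).

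It follows that the cost is at least $1/(64\bar ah^2)$ for RWM and MALA. Since $\min(4,I^2h^2)\le2Ih$, it is at least $1/(128\bar ah)$ for HMC. For $h$ below the thresholds of Theorem 4.2, use $\bar a\le1$. For $h$ above them, use that theorem and Markov's inequality. ∎

### 5.2. A Matching Upper Bound

We call (2.1) a *Langevin model* if $\sigma=I_d$ and $\mu(v)=-\kappa v+\nabla U(v)$, where $\kappa>0$, $U$ is smooth and $\nabla U$ has compact support. No convexity is required, and Assumption 2.1 holds automatically.

**Theorem 5.2.** *Consider a Langevin model with $q>0$. For every $\epsilon>0$, with probability tending to one, RWM satisfies*

$$\ell^{2/(q\wedge2)-\epsilon}\le\inf_ht_{\rm mix}\le\ell^{2/(q\wedge2)+\epsilon}.$$

A high acceptance rate does not suffice for the upper bound, since the paths with strong expansion might separate the state space. We exclude this with a cut-off that is regular as a function of $V$.

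For a path $f$ with $f(0)=0$, let $\bar f$ be its linear interpolant at the integers and put

$$|f|_1^2=\sum_{i=1}^\ell|f(i)|^2+|f-\bar f|_0^2 .$$

This is equivalent to $\int(|f|^2+|\dot f|^2)du$, uniformly in $\ell$. Call a bounded Borel function of $V$ *regular* if it is Lipschitz under shifts in this norm, and write $\nabla$ for the corresponding gradient. We use $\Pi$ also for the posterior of $V$.

**Proposition 5.1.** *For a Langevin model, $\mathrm{Var}_\Pi F\le C\,\Pi[|\nabla F|_1^2]$ for all regular $F$, uniformly in $\ell$ and $y$.*

*Proof.* See the Appendix. ∎

The next result is stated for the coordinates $x=V-v_0-\int_0^\cdot(\mu(V)-KV)\,du$, with $K\ge0$ fixed and $\Phi$ the corresponding potential. The driving noise is the case $K=0$.

**Proposition 5.2.** *For a Langevin model, let $\chi$ be regular with values in $[0,1]$, and let $x'$ be the RWM proposal from $x\sim\Pi$. Put*

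$$\delta=\Pi[\chi<1]+\Pi[|\nabla\chi|_1^2]+h^{-2}\,\mathrm P\big[\chi(x)>0,\ \Phi(x')-\Phi(x)>1\mid y\big].$$

*If $\delta$ is below a suitable constant, then $t_{\rm mix}\le Ch^{-2}$.*

*Proof.* We prove a weak Poincaré inequality, in the sense of [2]. For Borel $f$ with $|f|\le4$, put

$$\mathcal E(f)=\langle f,f-Pf\rangle_\Pi,\qquad g=Q_\rho f,\qquad b(x)=\mathrm E\big(f(\rho x+sW)-f(x)\big)^2.$$

Then $(f-g)^2\le b$. The derivative of $g$ in a Cameron–Martin direction $k$ is

$$\frac\rho s\,\mathrm E\Big[\big(f(\rho x+sW)-f(x)\big)\int\dot k\cdot dW\Big],$$

so $|Dg|_0^2\le b/s^2$. The map $V\mapsto x$ is Lipschitz from $|\cdot|_1$ to $|\cdot|_0$, uniformly in $\ell$. Hence $g$ is regular and $|\nabla g|_1^2\le Cb/h^2$.

Write $f=\chi g+\chi(f-g)+(1-\chi)f$ and apply Proposition 5.1 to $\chi g$. This gives

$$\mathrm{Var}_\Pi f\le Ch^{-2}\,\Pi[\chi^2b]+C\delta .$$

A proposal with $\Phi(x')-\Phi(x)\le1$ is accepted with probability at least $e^{-1}$. Thus $\Pi[\chi^2b]\le C\mathcal E(f)+Ch^2\delta$, and

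$$\mathrm{Var}_\Pi f\le Ch^{-2}\mathcal E(f)+C\delta.\tag{5.3}$$

The operator $P$ is positive, by the level-set argument of [29]. Indeed, with $\pi=d\Pi/d\Pi_0$,

$$\langle f,Pf\rangle_\Pi\ge\int_0^\infty\big\langle f\,\mathbb I[\pi>t],\ Q_\rho(f\,\mathbb I[\pi>t])\big\rangle_{\Pi_0}\,dt\ge0 .$$

So $\mathrm{Var}_\Pi Pf\le\mathrm{Var}_\Pi f-\mathcal E(f)$. Iterating with (5.3) gives $\mathrm{Var}_\Pi P^nf\le16e^{-cnh^2}+C\delta$. Now take $f=d\nu/d\Pi$. ∎

*Proof of Theorem 5.2.* The lower bound is Theorem 5.1. For the upper bound, fix $p<q\wedge2$ and an integer $T$ with $\sup_v\mathrm E(2\|J_T^v\|)^p\le1/2$. For $0\le i\le j\le\ell/T$, define

$$\Theta_{i,j}=\prod_{n=i+1}^j2\|J_{(n-1)T,nT}\|,\qquad\Gamma_j=\sum_{i\le j}\Theta_{i,j},\qquad\Gamma=\Big(\sum_j\Gamma_j^2\Big)^{1/2}.$$

Then $\mathrm E\Theta_{i,j}^p\le2^{-(j-i)}$, so $\mathrm E\Gamma_j^p\le C$ and $\mathrm E\Gamma^p\le C\ell$. For small $\epsilon>0$, set

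$$R=\ell^{(1+3\epsilon)/p},\qquad h=\ell^{-2\epsilon}/R,\qquad\chi=1\wedge(2-\Gamma/R)_+ .$$

We show that each term of $\delta$ has expectation tending to zero. For the first term, $\mathrm P[\Gamma\ge R]\le C\ell^{-3\epsilon}$.

For the second term, note that $\dot J=\nabla\mu(V)J$ because the noise is additive. Each factor of $\Theta_{i,j}$ is thus bounded above and below, and is Lipschitz in the supremum norm of $V$. Hence $\log\Theta_{i,j}$ is $C(j-i)$-Lipschitz, $\chi$ is regular, and

$$|\nabla\Gamma|_1\le C\ell\,\Gamma,\qquad|\nabla\Gamma|_1\le C\ell^\epsilon\Gamma+C\ell\sum_{j-i>\ell^\epsilon}\Theta_{i,j}.$$

The last term exceeds one with negligible probability. Since $\nabla\chi$ vanishes unless $R\le\Gamma\le2R$,

$$\mathrm E|\nabla\chi|_1^2\le C\ell^{2\epsilon}\,\mathrm P[\Gamma\ge R]+o(1)\to0 .$$

For the third term, $x'-x$ is a Brownian motion with variance parameter at most $h^2$. Outside a negligible event, its oscillation on each block of length $T$ is at most $b=h\ell^\epsilon$. Put $\Delta=V(x')-V(x)$. Gronwall's inequality gives, pathwise,

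$$|\Delta_{(j+1)T}|\le\|J_{jT,(j+1)T}\|\,|\Delta_{jT}|+C|\Delta_{jT}|^2+Cb,$$

and $|\Delta_u|\le C(|\Delta_{jT}|+b)$ inside the block. While $|\Delta_{jT}|$ is below a small constant, the quadratic term is smaller than the linear one.

On $\{\chi>0\}$ we have $b\,\Gamma\le2\ell^{-\epsilon}$, so induction gives $|\Delta_{jT}|\le Cb\,\Gamma_j$ for all $j$. Therefore $\mathcal D\le C\ell^{-\epsilon}$, and by (2.2) the third term has negligible expectation.

Proposition 5.2 gives $t_{\rm mix}\le Ch^{-2}$ with probability tending to one. Let $p\uparrow q\wedge2$ and $\epsilon\downarrow0$. ∎

## 6. A Damped Parametrisation

We return to the general model. Replace $\sigma$ by the symmetric root $(\sigma\sigma^\top)^{1/2}\ge\sigma_0I_d$, which leaves the law of $(V,Y)$ unchanged. For $K>0$, take as the sampled variable

$$X_u=B_u+K\int_0^uV_t\,dt .$$

The path is recovered from $X=x$ by solving

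$$dV_u=\mu(V_u)\,du+\sigma(V_u)\,(dx_u-KV_u\,du).\tag{6.1}$$

The coefficients are locally Lipschitz with linear growth. By Girsanov's theorem, the posterior of $X$ is (1.1) with

$$\Phi(x)=-K\int_0^\ell V_u\cdot dx_u+\frac{K^2}2\int_0^\ell|V_u|^2du+\frac1{2\tau^2}\sum_{i=1}^\ell|y_i-V_i|^2 .$$

Stabilising an equation by feedback is familiar from data assimilation [1] and asymptotic coupling [20], and changes of drift are used in guided proposals [30]. The feedback in (6.1) is applied inside the noise, and this yields a contraction even when $\sigma$ varies.

**Theorem 6.1.** *Suppose that $2K\sigma_0>2\,\mathrm{Lip}(\mu)+\mathrm{Lip}(\sigma)^2$, with the Frobenius norm used for $\sigma$. Then RWM on $X$ has the following properties.*

(i) *For every model, chaotic or not, $1-\mathrm E\bar a\le C(h\sqrt\ell+h^2\ell)$.*

(ii) *For a Langevin model and $h=\ell^{-1/2-\epsilon}$ with $\epsilon>0$, we have $t_{\rm mix}\le C\ell^{1+2\epsilon}$ with probability tending to one.*

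*Proof.* After averaging over the data, $dx=dB+KV\,du$, where $V$ solves (2.1). All moments of $V_u$ are bounded uniformly in $u$. Let $V'$ solve (6.1) for $x'=\rho x+sW$, and put $\Delta=V'-V$. Then

$$\begin{aligned}d\Delta={}&\big[\mu(V')-\mu(V)-K\sigma(V')\Delta-K(1-\rho)\sigma(V')V\big]du\\&+\big[\rho\sigma(V')-\sigma(V)\big]dB+s\,\sigma(V')\,dW .\end{aligned}$$

The quadratic variation grows at rate at most $\mathrm{Lip}(\sigma)^2|\Delta|^2+Ch^2$, and $\langle\Delta,\sigma(V')\Delta\rangle\ge\sigma_0|\Delta|^2$. Itô's formula gives $\frac d{du}\mathrm E|\Delta|^2\le-c\,\mathrm E|\Delta|^2+Ch^2$, so $\sup_u\|\Delta_u\|_2\le Ch$. Direct substitution shows that

$$\begin{aligned}\Phi(x')-\Phi(x)={}&-K\int_0^\ell\big[(\rho V'-V)\cdot dB+sV'\cdot dW\big]\\&+\frac{K^2}2\int_0^\ell\big[|\Delta|^2+2(1-\rho)V\cdot V'\big]du+\sum_{i=1}^\ell\Big[\frac{|\Delta_i|^2}{2\tau^2}-\frac{\varepsilon_i\cdot\Delta_i}\tau\Big].\end{aligned}\tag{6.2}$$

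The $L^1$ norm of this expression is at most $C(h\sqrt\ell+h^2\ell)$, which proves (i).

If $\sigma=I_d$, the quadratic variation grows at rate at most $Ch^2$. Itô's formula for $|\Delta|^a$ then gives $\sup_u\|\Delta_u\|_a\le C_ah$ for every $a\ge2$. By Burkholder's inequality, every $L^a$ norm of (6.2) is $O(\ell^{-\epsilon})$, so (6.2) exceeds one with negligible probability. Apply Proposition 5.2 with $\chi\equiv1$. ∎

## 7. Examples

### 7.1. One Gaussian Model in Every Regime

Let $n_1,n_2,n_3$ be planar unit vectors at angles $0,\pi/3,2\pi/3$, and let $t_j$ be a unit vector perpendicular to $n_j$. For $\kappa,\omega>0$, consider

$$dV=-\kappa V\,du+\sqrt{\tfrac23}\sum_{j=1}^3t_j\big[\cos(\omega\,n_j\cdot V)\,dB^{2j-1}+\sin(\omega\,n_j\cdot V)\,dB^{2j}\big].$$

Here $\sigma\sigma^\top=I_2$. So for every $\omega$, the process $V$ is the same OU process, and its posterior is Gaussian. A tangent vector $z=Je$ solves

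$$dz=-\kappa z\,du+\omega\sqrt{\tfrac23}\sum_jt_j\,(n_j\cdot z)\,d\tilde B^j$$

for independent Brownian motions $\tilde B^j$. The law of $J$ does not depend on the starting point, so Assumption 2.1 holds.

We have $\sum_j(n_j\cdot z)^2=\frac32|z|^2$ and $\sum_j(n_j\cdot z)^2(t_j\cdot z)^2=\frac38|z|^4$. By Itô's formula, $\log|z|$ is a Brownian motion with drift $\omega^2/4-\kappa$ and variance parameter $\omega^2/4$. Hence

$$\Lambda(p)=p\,(\omega^2/4-\kappa)+p^2\omega^2/8 .$$

For $\omega^2<4\kappa$ we obtain $q=8\kappa/\omega^2-2$, which takes every positive value. The critical RWM step-size is $\ell^{-\alpha/2+o(1)}$ and the cost is at least $\ell^{\alpha-o(1)}$, where

$$\alpha=\max\Big\{1,\ \frac{\omega^2}{4\kappa-\omega^2}\Big\}.$$

For $\omega^2>4\kappa$ the flow is chaotic, and all three samplers need exponential time.

### 7.2. A Scalar Double Well

Let $d=1$ and $\sigma=1$. Let $\mu$ be smooth, with $\mu(v)=\alpha v$ on $[-b,b]$ for some $\alpha,b>0$, and $\mu(v)=-\kappa v$ for large $|v|$. This is a Langevin model, and $J_u=\exp\int_0^u\mu'(V_t)\,dt$.

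For drifts that are strictly contractive at large distances, reflection coupling [15] gives $|\mathrm EV_u^v-\mathrm EV_u^{v'}|\le Ce^{-cu}|v-v'|$. Since $\mathrm EJ_u^v=\partial_v\mathrm EV_u^v$, we have $\Lambda(1)<0$ and so $q>1$.

The semigroup $f\mapsto\mathrm E[J_u^pf(V_u)]$ is symmetric with respect to the invariant law of $V$. Its $L^2$ norm is therefore at most its $L^\infty$ norm, which is $\sup_v\mathrm E(J_u^v)^p$. Conjugating by $\exp\int\mu$ and using the Rayleigh–Ritz principle, we obtain

$$\Lambda(p)\ge\int\Big\{\big[(p-\tfrac12)\mu'-\tfrac12\mu^2\big]f^2-\tfrac12(f')^2\Big\}dv$$

for compactly supported Lipschitz $f$ with $\int f^2=1$.

If $\alpha b^2\ge1$, take $f\propto\cos(\pi\sqrt\alpha\,v/2)$ on $|v|\le\alpha^{-1/2}$. This gives

$$1<q\le\frac23+\frac{\pi^2}8-\frac1{\pi^2}<1.8 .$$

Optimally tuned RWM thus mixes in $\ell^{2/q+o(1)}$ steps with $2/q>10/9$. MALA cannot improve this exponent, and HMC needs more than $\ell^{5/9}$ leapfrog steps. Damped RWM mixes in at most $\ell^{1+o(1)}$ steps.

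Truncations of $f\propto e^{-\alpha v^2/2}$ show that $q\to1$ as $\alpha b^2\to\infty$. The three lower-bound exponents then approach $(2,2,1)$, the values found in [7] for the OU bridge through a different mechanism.

## 8. Discussion and Further Directions

Being well defined on pathspace does not make a sampler efficient on long records. In driving-noise coordinates, the admissible step-size is set by the rare episodes in which the flow expands, and it can be polynomially or exponentially smaller than the classical theory predicts. Several questions remain open.

- We do not know the exact exponent for HMC, or for MALA when $q>2$. A long trajectory may meet expanding episodes that were absent at its start, so HMC could cost more than $\ell^{1/q}$. We also do not treat HMC without the divergence check.
- Outside Langevin models, our positive results concern step-sizes. Upper bounds on mixing would need a replacement for Proposition 5.1.
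- We have not covered the borderline case in which $q=0$ but (2.4) fails, or partial observations, for which expansion may be invisible in the data.

## Appendix A. Proofs

We first record the effect of a shift on the first unit interval. Let $k=k_{\eta,r,e}$ and $\Delta=V^v(B+k)-V^v(B)$. Then, uniformly for $v$ in a ball,

$$\|\Delta_1-\eta J_1\sigma(v)e\|_a\le C_a|\eta|\,r.\tag{A.1}$$

Indeed, on $[0,r^2]$ the shift adds the drift $\eta r^{-2}\sigma e$, so Gronwall's inequality gives $\|\Delta_u\|_a\le C|\eta|$. On this interval both solutions are within $Cr$ of $v$ in $L^a$. Their integral equations therefore give $\|\Delta_{r^2}-\eta\sigma(v)e\|_a\le C|\eta|r$. After time $r^2$ the solutions have the same noise increments. Now (A.1) follows from (2.3), the bound $\|J_{r^2}-I_d\|_a\le Cr$, and $|\eta|\le r$.

### Proof of Proposition 3.2

*Step 1: expansion from the worst starting point.* Fix $q<q_1<q_2$ and put $N=\lfloor\frac12\log^2t\rfloor$. We claim that, for large $t$,

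$$\sup_v\mathrm P\Big[\max_{n\le N}\|J_n^v\|>t\Big]\ge t^{-q_2}.\tag{A.2}$$

Let $\zeta$ be the first integer with $\|J_\zeta\|>t$, and let $M=\max_{n\le N}\sup_v\mathrm E\|J_n^v\|^{q_1}$. The Markov property gives

$$M\le t^{q_1}+M\sup_v\mathrm E\big[\|J_\zeta\|^{q_1};\ \zeta\le N\big].$$

On $\{\zeta\le N\}$ we have $\|J_\zeta\|\le t\max_{n\le N}\|J_{n-1,n}\|$. If (A.2) fails, Hölder's inequality bounds the last expectation by $C_aN\,t^{q_1-q_2(1-1/a)}$. For large $a$ and $t$ this is below $1/2$, so $M\le2t^{q_1}$. That contradicts $M\ge e^{N\Lambda(q_1)}$, since $\Lambda(q_1)>0$.

*Step 2: expansion from every point of $\mathcal B$.* We claim that, for every $q'>q$ and large $t$,

$$\inf_{v\in\mathcal B}\mathrm P\Big[\max_{n\le\log^2t}\|J_n^v\|\ge t\Big]\ge t^{-q'}.\tag{A.3}$$

Choose $q_2>q$ and $0<\theta<1/10$ with $q_2(1+3\theta)<q'$. Apply (A.2) at level $t^{1+3\theta}$, for which $N\le\log^2t-2$. By Assumption 2.1(iii), some $v_*\in\mathcal K$ satisfies

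$$\mathrm P\Big[\sup_{u\le N}\|J_u^{v_*}\|>t^{1+3\theta}\Big]\ge\tfrac12t^{-q_2(1+3\theta)}.$$

Outside a negligible event, $\|J_{n,u}\|\le t^\theta$ for all $n\le N$ and $u\in[n,n+1]$. Put $\phi(v)=\mathrm P[\max_{n\le N}\|J_n^v\|>t^{1+\theta}]$. Removing the first and the last time interval gives

$$\mathrm E\phi(V_1^{v_*})\ge\tfrac14t^{-q_2(1+3\theta)}.$$

The function $(u,v)\mapsto\mathrm E\phi(V_u^v)$ is a nonnegative solution of the backward equation. The parabolic Harnack inequality [16, Section 7.1.4] gives $\mathrm E\phi(V_2^v)\ge c\,\mathrm E\phi(V_1^{v_*})$ for $v\in\mathcal B$, with $c$ independent of $\phi$ and $v_*$. Finally, $\|J_{n+2}\|\ge\|J_{2,n+2}\|/\|J_2^{-1}\|$, and $\|J_2^{-1}\|\le t^\theta$ outside a negligible event. This proves (A.3).

*Step 3: from the derivative to the separation.* Choose exponents with

$$(1-\epsilon)q<(1-\epsilon)q'<q_0<p<q.$$

By ellipticity, $\max_e|J_n\sigma(v)e|\ge c\|J_n\|$, the maximum being over coordinate vectors. Apply (A.3) with $t=2r/(c\eta)$. For small $\eta$, some coordinate vector $e$ then satisfies

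$$\mathrm P\Big[\max_{1\le n\le L}\eta|J_n\sigma(v)e|\ge2r\Big]\ge2\eta^{q_0}.\tag{A.4}$$

Now let $\zeta$ be the first integer with $|\Delta_\zeta|\ge r$. Put $E_1=\Delta_1-\eta J_1\sigma(v)e$ and $E_i=\Delta_i-J_{i-1,i}\Delta_{i-1}$ for $i\ge2$. Then

$$\Delta_n=\eta J_n\sigma(v)e+\sum_{i=1}^nJ_{i,n}E_i.\tag{A.5}$$

By (A.1), $\mathrm E|E_1|^p\le C(r\eta)^p$ and $\mathrm E|\Delta_1|^p\le C\eta^p$. For $i\ge2$, use (2.3), and then Proposition 3.1 with $s=0$ from time one. Since $r\le r_0$ for small $\eta$,

$$\mathrm E\big[|E_i|^p;\ \zeta\ge i\big]\le Cr^p\,\mathrm E\big[|\Delta_{i-1}|^p;\ \zeta\ge i\big]\le C(r\eta)^p .$$

Also $\mathrm E[\|J_{i,n}\|^p\mid\mathcal F_i]\le C$, because $p<q$. Markov's inequality and a union bound give

$$\mathrm P\big[\zeta>L,\ |J_{i,n}E_i|>r/L\text{ for some }i\le n\le L\big]\le CL^{p+2}\eta^p\le\eta^{q_0}.$$

Outside this event, the event in (A.4) is incompatible with $\zeta>L$, by (A.5). Hence $\mathrm P[\zeta\le L]\ge\eta^{q_0}\ge\eta^q$. ∎

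### Proof of Proposition 3.3

Following [5], we use a negative power of the distance as a Lyapunov function. By (2.3) and (2.4), $\mathrm E|J_T^ve|^{-p}\le1-cp+Cp^2$ for $p\le1$, uniformly in $v$ and in unit vectors $e$. Fix $p\in(0,1]$ for which this is below one.

Let $\Delta$ be the difference of two solutions with the same noise, and let $e=\Delta_0/|\Delta_0|$. By (2.3), the variables $|\Delta_T|/|\Delta_0|$ and $|J_Te|$ differ by $O(|\Delta_0|)$ in $L^2$, and both have bounded negative moments of all orders. Their moments of order $-p$ therefore differ by $O(|\Delta_0|)$. So there are $r_0>0$ and $\theta<1$ such that

$$\mathrm E|\Delta_T|^{-p}\le\theta|\Delta_0|^{-p}\ \text{ if }|\Delta_0|\le r_0,\qquad\mathrm E|\Delta_T|^{-p}\le C_0|\Delta_0|^{-p}\ \text{ always}.$$

Choose $\alpha\in(0,1]$ with $C_0^\alpha e^{-r_0^2/(8\tau^2)}<1$. Jensen's inequality gives $\theta_1<1$ such that, for all $\Delta_0\ne0$,

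$$e^{-|\Delta_0|^2/(8\tau^2)}\,\mathrm E|\Delta_T|^{-\alpha p}\le\theta_1|\Delta_0|^{-\alpha p}.$$

We iterate this inequality, using $e^{-t^2/(8\tau^2)}\le Ct^{-\alpha p}$ at the last time. The result is

$$\mathrm E\exp\Big\{-\frac1{8\tau^2}\sum_{j=0}^n|\Delta_{jT}|^2\Big\}\le C\theta_1^n|\Delta_0|^{-\alpha p}.\tag{A.6}$$

Now choose a unit vector $e\in\mathbb R^m$ with $\sigma(v_0)e\ne0$, and let $\Delta$ be the separation caused by $k_{\eta,r,e}$. By (A.1) and the moment bounds for $J_1^{-1}$, we have $|\Delta_1|\ge|\eta|\sqrt r\ge r^4$ outside an event of probability $O(r^2)$. Applying (A.6) from time one gives

$$\mathrm Ee^{-\mathcal D^2/8}\le Cr^2+Cr^{-4}e^{-c_1\ell},$$

with $c_1>0$ independent of $r$. Take $r=e^{-c_1\ell/6}$. ∎

### Proof of Proposition 5.1

By Girsanov's theorem and Itô's formula, the posterior of $V$ is proportional to $e^{-G(V)}\mathcal G(dV)$. Here $\mathcal G$ is the Gaussian posterior for the drift $-\kappa v$, and

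$$G(V)=\int_0^\ell w(V_u)\,du-U(V_\ell),\qquad w=\tfrac12\big(|\nabla U|^2+\mathrm{tr}\,\nabla^2U\big)-\kappa\,v\cdot\nabla U .$$

Both $w$ and $U$ are bounded and Lipschitz. The precision form of $\mathcal G$ is

$$\int_0^\ell\big(|\dot f|^2+\kappa^2|f|^2\big)du+\kappa|f(\ell)|^2+\tau^{-2}\sum_i|f(i)|^2,\tag{A.7}$$

which lies between $c|f|_1^2$ and $C|f|_1^2$.

For integers $0\le a<b\le\ell+1$, let $\Pi_{a,b}$ be the posterior given the path outside $(a,b)$. Thus $b=\ell+1$ leaves the right end free. Let $\nabla_{a,b}$ be the gradient along shifts that vanish outside $(a,b)$. Let $C(n)$ be the supremum of the Poincaré constants of $\Pi_{a,b}$ over $b-a\le n$, all boundary values, all data and all $\ell$. The Gaussian Poincaré inequality and the bounded perturbation principle give $C(n)\le Ce^{Cn}$. We must show that $C(n)$ is bounded.

*Step 1: neighbouring values.* We claim that, under $\Pi_{a,b}$, the maximal correlation of two consecutive free values $(V_i,V_{i+1})$ is at most a constant $\theta<1$.

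Under the conditioned Gaussian law, their covariance lies between $cI$ and $CI$, by (A.7). Conditioning further on their values affects the rest of the path only through its mean. By the maximum principle for (A.7), a unit change in one of the values moves the mean at distance $t$ by at most $e^{-\kappa t}$. Hence the logarithm of $\mathrm E_{\mathcal G}[e^{-G}\mid V_i,V_{i+1}]$ is $C$-Lipschitz. After a translation, the density $\pi(z,z')$ of the pair is therefore a centred Gaussian density, with the stated covariance bounds, times the exponential of a $C$-Lipschitz function.

The family of all such densities is sequentially compact under pointwise convergence, by the Arzelà–Ascoli theorem. If $\pi_1,\pi_2$ are the marginals, the maximal correlation is the norm of the integral operator with kernel

$$\frac{\pi(z,z')}{\sqrt{\pi_1(z)\pi_2(z')}}-\sqrt{\pi_1(z)\pi_2(z')}.$$

This kernel is bounded in absolute value by $Ce^{-c(|z|^2+|z'|^2)}$ throughout the family. For the Gaussian factor this follows from $\Sigma\le2\Sigma_{\rm diag}-cI$, where $\Sigma$ is the covariance and $\Sigma_{\rm diag}$ is its block-diagonal part. The Lipschitz factor contributes at most $e^{C(1+|z|+|z'|)}$.

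By dominated convergence the operator is continuous on the family in Hilbert–Schmidt norm, and being compact it attains its norm. Norm one would give nonconstant functions with $f(z)=g(z')$ almost everywhere, which is impossible because $\pi>0$. The claim follows by compactness.

*Step 2: recursion on scales.* We use the overlap argument of [6]. Let $a<i<j<b$. By the Markov property and Step 1, the path up to $i$ and the path from $j$ onwards have maximal correlation at most $\theta^{j-i}$. Orthogonal projections satisfy $\|P_1+P_2\|\le1+\|P_1P_2\|$. Applying this to the two conditional expectations, on centred functions, gives

$$\mathrm{Var}_{a,b}F\le\frac{\Pi_{a,b}\big[\mathrm{Var}_{a,j}F+\mathrm{Var}_{i,b}F\big]}{1-\theta^{j-i}}.$$

The integer values and the pieces of $f-\bar f$ are orthogonal coordinates for $|\cdot|_1$, so

$$|\nabla_{a,j}F|_1^2+|\nabla_{i,b}F|_1^2=|\nabla_{a,b}F|_1^2+|\nabla_{i,j}F|_1^2 .$$

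Suppose that $2n/3<b-a\le n$, with $n$ large. The middle third of $(a,b)$ contains at least $c\sqrt n$ disjoint intervals $(i,j)$, each of length at least $c\sqrt n$. Averaging over them gives

$$C(n)\le(1+Cn^{-1/2})\,C(\lfloor2n/3\rfloor).$$

These factors have a bounded product along the geometrically decreasing scales, so $\sup_nC(n)<\infty$. ∎
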